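# Weight fluctuations in deep neural networks: the inverse variance-flatness relation at any depth and the range of its exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under stochastic gradient descent (SGD), the variance $m$ of a principal weight mode of a layer decreases with the flatness $F$ of the loss along that mode, $m\propto F^{-\psi}$. Gross, Raulf and Räth derived this relation, with $\psi=2$, from a linearized Langevin model of a two-layer linear network with one output and whitened inputs. Experiments with cross-entropy loss gave $\psi\approx4$. We prove the relation for the discrete SGD iteration at small learning rate, for linear and nonlinear networks of any depth. An exact variance-curvature formula gives $\psi=2$ for deep linear networks with general inputs and outputs. In wide ReLU networks on the sphere in $\mathbb R^d$, the exponent is instead $4/(d+2)$ in the output layer and $0$ in the other layers. Relaxed fluctuations around a minimum have $\psi\le2$, both for square loss with noisy labels and for logistic loss. Finally, we prove $\psi=4$ for overparameterized layers trained in epochs with logistic loss, and show that this is the largest possible value there.

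## I. Introduction

#### 1. Motivation

Feng and Tu [1] applied principal component analysis to the SGD trajectory of the weights of one layer. The leading component was a drift. Along the remaining ones, the variance decreased with the flatness of the loss as $m\propto F^{-\psi}$, with $\psi\approx4$. This inverse variance-flatness relation (IVFR) is the opposite of what thermal equilibrium predicts.

Gross, Raulf and Räth [2] traced the effect to the coupling between layers. Consider a linear network $W_2W_1$ with one output, input covariance $\sigma_x^2\mathbb 1$ and label variance $\sigma_y^2$, trained with batch size $S$. In units of the learning rate, they found for the modes of $W_2$
$$
m_i=\frac{\sigma_y^2}{2S}\,\frac{D_{1,i}}{D_{1,i}+D_2},\qquad F_i^{-2}=\sigma_x^2D_{1,i},\tag{1.1}
$$
where $D_{1,i}$ are the eigenvalues of $W_1W_1^T$ and $D_2=|W_2|^2$. Thus $\psi=2$ when $D_{1,i}\ll D_2$. Their derivation replaces SGD by a Langevin equation, linearizes it, takes the sample number to infinity, and assumes that the mean weights are frozen.

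Three questions remain. Does the result hold for SGD itself, and for how long? What replaces Eq. (1.1) in deep and nonlinear networks? Which exponents are possible, and can $\psi=4$ be derived? We answer them in the limit of small learning rate.

#### 2. Related work

*Explanations of the IVFR.* Phenomenological and reduced models are given in [1,3,4]. We are not aware of an extension of the layerwise derivation of [2] beyond two linear layers. Kühn and Rosenow [5] showed, for a quadratic loss with state-independent noise, that epoch-based sampling makes the variance in flat directions proportional to the noise covariance. With noise proportional to the Hessian, this again gives $\psi=2$. Our Theorem 2 is a version of their mechanism for the nonlinear iteration, including the drift.

*Noise and curvature.* Zhang, Yang and Tu [6] related the noise covariance to the second moment of the per-sample Hessians, under several approximations. They deduced that a fitted law $C_{ii}\propto H_{ii}^\gamma$ has $1\le\gamma\le2$, and observed $\gamma>1$ for cross-entropy. The idea that cross-entropy noise is superlinear in the curvature is theirs. We prove exact matrix inequalities of this kind and transfer them to the principal modes of the trajectory.

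*Small learning rates.* The Lyapunov equation for the stationary covariance is standard [7]; see [8] for recent layerwise results at nondegenerate minima. The slow drift along a manifold of minima is described in [9,10,11]. Theorem 1 treats the intermediate time window in which a single trajectory reveals the covariance.

*Tangent kernels.* We use the infinite-width kernels of [12] and the eigenvalue asymptotics of Bietti and Bach [13].

#### 3. Outline

Section II identifies the covariance measured along an SGD trajectory, derives the general form of Eq. (1.1), and bounds the exponent. Section III applies this to deep linear and nonlinear networks with square loss. Section IV derives $\psi=4$ for logistic loss. The longer proofs are in the appendices.

## II. Layerwise fluctuations of SGD

### A. Model

A network $f(\theta,x)$ has weights $\theta=(\theta_1,\dots,\theta_L)$, grouped into layers. It is trained on $P$ samples with loss $\mathcal L=P^{-1}\sum_\mu\ell^\mu$. Here $\ell^\mu$ is either the square loss $\frac12|f(\theta,x^\mu)-y^\mu|^2$, or the logistic loss $\ln(1+e^{-y^\mu f(\theta,x^\mu)})$ with $y^\mu=\pm1$. SGD with learning rate $\lambda$ and batches $\mathcal B_k$ of size $S$ reads
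$$
\theta_{k+1}=\theta_k-\frac\lambda S\sum_{\mu\in\mathcal B_k}\nabla\ell^\mu(\theta_k).\tag{2.1}
$$
The observable is the covariance of one trajectory over $n$ steps,
$$
\hat M=\frac1n\sum_{k=0}^{n-1}(\theta_k-\bar\theta)(\theta_k-\bar\theta)^T,\qquad\bar\theta=\frac1n\sum_{k=0}^{n-1}\theta_k .
$$

We work near a reference point at which the outputs on the training inputs are smooth in $\theta$. For ReLU networks it suffices that no pre-activation vanishes there. At this point we set
$$
H=\nabla^2\mathcal L,\qquad C=\frac1P\sum_\mu\nabla\ell^\mu(\nabla\ell^\mu)^T .
$$
A subscript $l$ on these matrices and on covariances denotes the diagonal block of layer $l$. As in [2], a unit vector $p$ in that layer has curvature $\kappa=p^TH_lp$ and flatness $F=\kappa^{-1/2}$.

**Regular minima.** We call $\theta^*$ a *regular minimum* if there is a smooth map $\phi$ from a neighborhood of $\theta^*$ to $\mathbb R^q$ with the following properties:

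1. The outputs $f(\theta,x^\mu)$ are linear functions of $\phi(\theta)$, so that $\ell^\mu=h^\mu\circ\phi$.
2. The Jacobian $J=D\phi(\theta^*)$ has rank $q$.
3. The function $\bar h=P^{-1}\sum_\mu h^\mu$ has zero gradient and positive definite Hessian at $\phi(\theta^*)$.

A linear change of $\phi$ makes this Hessian the identity. Then
$$
H=J^TJ,\qquad C=J^T\Xi J,\qquad\Xi=\frac1P\sum_\mu\nabla h^\mu(\nabla h^\mu)^T .
$$
Let $\Pi$ be the orthogonal projector onto the range of $H$, and $\Pi^\perp=\mathbb 1-\Pi$. Let $\sigma_-^2$ and $\sigma_+^2$ be the extreme eigenvalues of $\Xi$, and put $T_\pm=\sigma_\pm^2/(2S)$.

We call the noise *calibrated* if $\Xi=\sigma^2\mathbb 1$, and then write $T=\sigma^2/(2S)$. The infinite-sample limit of [2] is calibrated. In general $C$ and $H$ do not commute and detailed balance is broken.

We write $\preceq$ for the semidefinite order, and $a\asymp b$ if $a/b$ lies between two positive constants. Standard matrix inequalities are used as in [14].

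### B. Dynamics

#### 1. Relaxed regime

Let all batch indices be independent and uniform. At a regular minimum define
$$
M=\frac1S\int_0^\infty e^{-tH}Ce^{-tH}\,dt,\qquad b=-\frac12\Pi^\perp\nabla\operatorname{tr}\big(M\nabla^2\mathcal L\big)(\theta^*),\tag{2.2}
$$
where $M$ is held fixed in the differentiation. The matrix $M$ solves $HM+MH=C/S$, and $b$ is the drift along the minima [10].

**Theorem 1.** *Let $\theta^*$ be a regular minimum and $\theta_0=\theta^*+O(\sqrt\lambda)$. If $\lambda\to0$, $\lambda n\to\infty$ and $\lambda^{3/2}n\to\tau\in[0,\infty)$, then, in probability,*
$$
\lambda^{-1}\hat M\to M+\frac{\tau^2}{12}\,bb^T .
$$

The proof is in Appendix A. We call the window $\lambda^{-1}\ll n\ll\lambda^{-3/2}$, where $\tau=0$, the *relaxed regime*. When $b\ne0$, its upper end is sharp. We check in Sec. III A that this is the case in the model of [2].

#### 2. Epoch regime

Now let $P=n_bS$ with $n_b\ge2$. In each epoch the data are shuffled independently and split into $n_b$ batches. Fix any smooth point $\theta_0$, not necessarily a minimum, and a layer $l$. Let $g=\nabla_l\mathcal L(\theta_0)$, let $Q$ project onto $g^\perp$ (so $Q=\mathbb 1$ if $g=0$), and put
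$$
M_l=\alpha\,QC_lQ,\qquad\alpha=\frac{n_b^2-1}{6(P-1)} .\tag{2.3}
$$

**Theorem 2.** *Let the window consist of $E$ epochs, with $E\to\infty$ and $\lambda E^2\to0$. If $g=0$, then $\lambda^{-2}\hat M_l\to M_l$. If $g\neq0$, the first principal direction of $\hat M_l$ tends to $\pm g/|g|$. The other eigenvalues and eigenspaces of $\lambda^{-2}\hat M_l$ tend to those of $M_l$ on $g^\perp$. All limits are in probability.*

The proof is in Appendix B. We call this the *epoch regime*.

In either regime, a *mode* of layer $l$ is a unit eigenvector $p$ of $M_l$ with eigenvalue $m>0$, called its variance. In the relaxed regime, $M_l$ is the block of Eq. (2.2). Our bounds hold for every choice of orthonormal eigenvectors. By Theorems 1 and 2, they therefore describe the measured principal components as $\lambda\to0$.

### C. Steady-state properties

#### 1. Exact variance-curvature relation

Split $J=(J_1,\dots,J_L)$ by layers and define
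$$
K_l=J_lJ_l^T,\qquad K=\sum_lK_l,\qquad R_l=K-K_l .
$$
Thus $K_l$ is the tangent kernel of layer $l$, and $R_l$ is that of all the other layers.

**Theorem 3.** *Consider the relaxed regime, and suppose $R_l\succeq r\mathbb 1$ with $r>0$.*

*(a) Every mode of layer $l$ satisfies*
$$
\frac{T_-}{\|K\|}\,\kappa\;\le\;m\;\le\;T_+\frac{\kappa}{\kappa+r}.\tag{2.4}
$$

*(b) If the noise is calibrated, there are orthonormal vectors $e_j\in\mathbb R^q$ such that*
$$
m_j=T\,\frac{\kappa_j}{\kappa_j+\rho_j},\qquad\rho_j=e_j^TR_le_j .\tag{2.5}
$$
*In particular, $r\le\rho_j\le\|R_l\|$ and $\sum_j\rho_j\le\operatorname{tr}R_l$.*

*Proof.* We have $\sigma_-^2H\preceq C\preceq\sigma_+^2H$ and $\int_0^\infty e^{-tH}He^{-tH}dt=\Pi/2$. Hence $T_-\Pi\preceq M\preceq T_+\Pi$. Since $\Pi=J^TK^{-1}J$, the Woodbury identity gives
$$
\Pi_l=J_l^TK^{-1}J_l=A(\mathbb 1+A)^{-1},\qquad A=J_l^TR_l^{-1}J_l .\tag{2.6}
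$$
The first form shows $p^T\Pi_lp\ge\kappa/\|K\|$. The function $a/(1+a)$ is increasing and concave, and $p^TAp\le\kappa/r$. So the second form and Jensen's inequality give $p^T\Pi_lp\le\kappa/(\kappa+r)$. This proves (a).

For calibrated noise, $M_l=T\Pi_l$. Thus $Ap_j=a_jp_j$ with $a_j>0$, and $m_j=Ta_j/(1+a_j)$. Put $e_j=a_j^{-1/2}R_l^{-1/2}J_lp_j$. These vectors are orthonormal, because $e_i^Te_j=(a_ia_j)^{-1/2}p_i^TAp_j$. Finally $\kappa_j=|J_lp_j|^2=a_j\,e_j^TR_le_j$, which gives Eq. (2.5). ∎

The number $a_j=\kappa_j/\rho_j$ is the squared length of the smallest change of the other layers that undoes a unit step along $p_j$, to first order. A mode fluctuates little when the rest of the network can compensate it cheaply. This makes precise, for any architecture, the role of inter-layer coupling identified in [2].

#### 2. Bounds on the exponent

For logistic loss, let $\mathcal J$ be the matrix with rows $y^\mu\nabla f(\theta,x^\mu)^T/\sqrt P$, and let $\mathcal J_l$ consist of its columns in layer $l$. Put
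$$
\Lambda=\|\mathcal J\|^2,\qquad D=\operatorname{diag}(r_\mu),\qquad r_\mu=\big(1+e^{y^\mu f(\theta,x^\mu)}\big)^{-1}.
$$
Differentiation gives
$$
C=\mathcal J^TD^2\mathcal J,\qquad H=\mathcal J^TD(\mathbb 1-D)\mathcal J .\tag{2.7}
$$
The second formula holds at regular minima. Its $l$th block also holds at any point near which $f$ is affine in $\theta_l$. This covers every layer of a ReLU network, and the linear output layer of any network.

**Theorem 4.** *At a regular minimum, every mode of every layer obeys the following bounds. The last entry also holds away from minima if $f$ is locally affine in $\theta_l$.*

| | square loss | logistic loss |
|---|---|---|
| relaxed regime | $m\ge T_-F^{-2}/\Vert K\Vert$ | $m\ge F^{-2}/(2S\Lambda)$ |
| epoch regime | $m\ge\alpha\sigma_-^2F^{-2}$ | $m\ge\alpha F^{-4}/\Lambda$ |

*Proof.* The first entry is the lower bound in Eq. (2.4), whose proof did not use $r>0$. In the epoch regime, $m=\alpha\,p^TC_lp$, and $C_l\succeq\sigma_-^2H_l$ gives the other entry for square loss.

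For logistic loss, Eq. (2.7) implies
$$
H^2\preceq\Lambda\,\mathcal J^TD^2(\mathbb 1-D)^2\mathcal J\preceq\Lambda C .
$$
Inserting this into Eq. (2.2) gives $M\succeq H/(2S\Lambda)$. In the same way $H_l^2\preceq\Lambda C_l$, so $\kappa^2\le p^TH_l^2p\le\Lambda\,p^TC_lp$. ∎

A power law with a larger exponent would violate these bounds at large $F$. So, as long as the kernel norms stay bounded and (for square loss) $\sigma_-$ stays away from zero, $\psi\le2$ in three cases and $\psi\le4$ in the fourth. In particular, no choice of depth or architecture lets the relaxed fluctuations studied in [2] produce $\psi=4$.

All four exponents are attained:

- Section III A gives $\psi=2$ in the relaxed regime for square loss.
- The same example works for logistic loss if every input occurs once with each label. Then $f=0$ on the data, the noise is calibrated, and the Hessian is a quarter of the square-loss Hessian.
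- In the epoch regime, calibrated noise gives $m=\alpha\sigma^2F^{-2}$ exactly, as in [5].
- The fourth case is treated in Sec. IV.

## III. Deep networks with square loss

Throughout this section we work in the relaxed regime.

### A. Deep linear networks

Let $f=W_L\cdots W_1x$, with $N_i$ inputs, $N_o$ outputs and arbitrary hidden widths. Write $W_{<l}=W_{l-1}\cdots W_1$ and $W_{>l}=W_L\cdots W_{l+1}$, where empty products are identities. The data are arbitrary, except that $\Sigma=P^{-1}\sum_\mu x^\mu x^{\mu T}$ has eigenvalues in $[s_-,s_+]$ with $s_->0$.

**Corollary 5.** *Let $\theta^*$ be a critical point with $W_{>1}W_{>1}^T\succeq\beta\mathbb 1$, $\beta>0$. Then $\theta^*$ is a regular minimum, and every mode of every layer $l\ge2$ satisfies*
$$
\frac{T_-}{s_+\sum_i\|W_{<i}\|^2\|W_{>i}\|^2}\,F^{-2}\le m\le\frac{T_+}{s_-\beta}\,F^{-2}.\tag{3.1}
$$
*If instead $W_{<L}^TW_{<L}\succeq\beta\mathbb 1$, the same holds for all $l\le L-1$, including the first layer.*

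*Proof.* Take $\phi=W_L\cdots W_1\Sigma^{1/2}$, so that $\bar h$ has unit Hessian. On $N_o\times N_i$ matrices the kernels act as
$$
K_lZ=W_{>l}W_{>l}^T\,Z\,\Sigma^{1/2}W_{<l}^TW_{<l}\Sigma^{1/2}.
$$
This bounds $\|K\|$ by the first denominator in Eq. (3.1). The two hypotheses give $K_1\succeq s_-\beta\mathbb 1$ and $K_L\succeq s_-\beta\mathbb 1$, respectively. In either case $J$ is onto, so $\nabla\mathcal L=0$ forces $\nabla\bar h=0$. Now apply Theorem 3(a), using $R_l\succeq K_i$ for $i\ne l$. ∎

We add four remarks.

(1) In the setting of [2], $R_2=\sigma_x^2D_2\mathbb 1$, and Eq. (2.5) reduces to Eq. (1.1). With one output, all curvatures in the first layer lie in $|W_{>1}|^2[s_-,s_+]$. For whitened inputs there is thus no range of flatness, which explains why no IVFR was found in that layer in [2].

(2) The law (3.1) covers a wide range. Take all input and hidden widths equal to $N$, Gaussian weights of variance $1/N$, and fixed $L$, $N_o$, $s_\pm$ and $T_\pm>0$. The constants are then of order one with high probability. By the proof of Theorem 3, $M_l$ lies between two constant multiples of $H_l$. The least singular value of $W_1$ is $O(1/N)$ in probability [15]. So for $l\ge2$, the variances range from order one down to $O(N^{-2})$.

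(3) The dependence on $s_+/s_-$ cannot be removed. Take $L=2$, $N_o=1$, calibrated noise, and $\Sigma=(W_1^TW_1)^a$ with $W_1$ invertible and $a\ge0$. Then Eq. (2.6) gives $m_i=TD_{1,i}/(D_{1,i}+D_2)$, while $\kappa_i=D_{1,i}^{1+a}$. Thus every exponent $\psi=2/(1+a)\in(0,2]$ occurs.

(4) For calibrated noise, $b=-\frac T2\Pi^\perp\nabla\operatorname{tr}K$. In the setting of [2], $\nabla\operatorname{tr}K\propto(W_1,N_iW_2)$, whereas the range of $J^T$ consists of the pairs $(W_2^TZ,ZW_1^T)$ with $Z$ a row vector. Hence $b$ has a nonzero first-layer component whenever $\operatorname{rank}W_1\ge2$. Theorem 1 then gives a rank-one term that grows as $\tau^2$, consistent with the drift peak reported in [2].

### B. Nonlinear networks with independent inputs

Consider a fully connected network with one output and any activation. There are $q$ distinct inputs, forming the columns of $X$. Each occurs equally often, with noisy labels, so that the loss does not vanish at the minimum. Take $\phi_a=f(\theta,x^a)/\sqrt q$. At a regular minimum, $\Xi$ is the diagonal matrix of the label variances. Let $\delta^a$ be the gradient of $f(\theta,x^a)$ with respect to the first-layer pre-activations.

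**Corollary 6.** *At a smooth critical point, suppose that*
$$
r=q^{-1}\lambda_{\min}(X^TX)\min_a|\delta^a|^2>0 .
$$
*Then the point is a regular minimum, and Theorem 3 holds with this $r$ in every layer $l\ge2$. If the label variances are equal and the layer has $q_l$ modes, all but a fraction $\epsilon$ of them have*
$$
r\le\rho_j\le\frac{\max_a|\nabla f(x^a)|^2}{\epsilon\,q_l}.
$$

*Proof.* The entries of $K_1$ are $q^{-1}(x^a\cdot x^{a'})(\delta^a\cdot\delta^{a'})$. The Schur product theorem gives $K_1\succeq r\mathbb 1$, so $J$ is onto and $R_l\succeq r\mathbb 1$. The last claim follows from $\sum_j\rho_j\le\operatorname{tr}K\le\max_a|\nabla f(x^a)|^2$ and Markov's inequality. ∎

For well-conditioned inputs, gradients of order one and $q_l\asymp q$, both bounds are of order $1/q$. Equation (2.5) then gives $\psi=2$ for the flat modes, at any depth.

### C. Wide ReLU networks

When the inputs fill a space of fixed dimension, $R_l$ has arbitrarily small eigenvalues and the exponent changes. Consider
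$$
f=W_La_{L-1},\qquad a_0=x,\qquad a_l=\sqrt{2/N}\,\max(W_la_{l-1},0),
$$
with one output, depth $L\ge3$ and hidden width $N$. The inputs $x^1,\dots,x^q$ are drawn independently from a density $\nu$ on the unit sphere in $\mathbb R^d$, $d\ge3$. We assume that $\nu$ is bounded above and away from zero.

The weights $\theta^*$ are independent standard Gaussians, and each input carries the two labels $f(\theta^*,x^a)\pm\sigma$. Thus $\theta^*$ is a minimum with calibrated noise.

**Theorem 7.** *There are constants, depending only on $d$, $L$ and $\nu$, for which the following holds for almost every input sequence.*

*(a) Fix $j$ and take $q$ sufficiently large. With probability tending to one as $N\to\infty$, the $j$th largest variance in the output layer satisfies*
$$
m_j\asymp T\,j^{-2/(d-1)},\qquad m_j\asymp T\,F_j^{-4/(d+2)} .
$$

*(b) Fix $q$ and $l<L$. With probability tending to one, layer $l$ has $q$ modes, all with $m_j\asymp T$. Their curvatures satisfy $\sum_j\kappa_j\to1$.*

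The proof is in Appendix C. The output layer thus obeys the IVFR with
$$
\psi=\frac4{d+2}
$$
at every depth. In the other layers, at least half of the modes have flatness of order $\sqrt q$ or more, and yet their variance stays of order $T$. There $\psi=0$.

The proof uses the weights only through smoothness and the convergence of the layer kernels. It therefore also applies to trained minima that keep their initial kernels.

## IV. Cross-entropy loss and the exponent four

The measurements in [1] were made late in training, when the loss is small and still decreasing. We model this by a point $\theta_0$ that classifies all training samples correctly, so that $0<r_\mu\le\frac12$. No minimum is required.

Let $f$ be smooth near $\theta_0$ and affine in $\theta_l$ there. Assume that the layer is overparameterized, in the sense that
$$
\Lambda_-\mathbb 1\preceq\mathcal J_l\mathcal J_l^T\preceq\Lambda_+\mathbb 1,\qquad\Lambda_->0,
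$$
and put $\chi=\Lambda_+/\Lambda_-$. The first layer in Corollary 6 is an example, as is every layer of a wide ReLU network (Appendix C). Order the residuals as $r_1\ge\dots\ge r_P$.

**Theorem 8.** *(a) In the epoch regime, the first principal component is the drift. There are exactly $P-1$ further modes. Ordered by decreasing variance, they satisfy*
$$
\frac{\alpha}{\Lambda_+}\,F_j^{-4}\le m_j\le\frac{4\alpha\gamma_j}{\Lambda_-}\,F_j^{-4},\qquad\gamma_j\ge1,\quad\sum_j\gamma_j\le2\chi P,\tag{4.1}
$$
*and*
$$
\alpha\Lambda_-r_{j+1}^2\le m_j\le\alpha\Lambda_+r_j^2 .\tag{4.2}
$$

*(b) Fix instead any $n$ and any batches $\mathcal B_0,\dots,\mathcal B_{n-2}$ whose count vectors span $\mathbb R^P$. Then $\lambda^{-2}\hat M_l$ converges as $\lambda\to0$. All $P$ modes of the limit satisfy $m\asymp F^{-4}$, with constants depending only on $\Lambda_\pm$ and the batches.*

*Proof.* All matrices below are restricted to the $P$-dimensional range of $\mathcal J_l^T$, on which $C_l$ is invertible. Put $H_0=\mathcal J_l^TD\mathcal J_l$. By Eq. (2.7),
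$$
\tfrac12H_0\preceq H_l\preceq H_0,\qquad\Lambda_-C_l\preceq H_0^2\preceq\Lambda_+C_l .\tag{4.3}
$$

(a) The gradient $g=-\mathcal J_l^TD\mathbf 1/\sqrt P$ is nonzero. So $QC_lQ$ has exactly $P-1$ positive eigenvalues $c_j=m_j/\alpha$, with eigenvectors $p_j\perp g$. The $j$th eigenvalue of $C_l$ equals that of $D\mathcal J_l\mathcal J_l^TD$, and hence lies in $[\Lambda_-r_j^2,\Lambda_+r_j^2]$. Cauchy interlacing gives Eq. (4.2).

The lower bound in Eq. (4.1) follows from
$$
\kappa_j^2\le p_j^TH_0^2p_j\le\Lambda_+c_j .
$$

For the upper bound, define $\gamma_j=c_j\,p_j^TC_l^{-1}p_j$, which is at least one by Jensen's inequality. The square root is operator monotone, so $H_0\succeq\sqrt{\Lambda_-}\,C_l^{1/2}$. A second use of Jensen's inequality gives
$$
\kappa_j\ge\frac{\sqrt{\Lambda_-}}2\,p_j^TC_l^{1/2}p_j\ge\frac{\sqrt{\Lambda_-}}2\big(p_j^TC_l^{-1}p_j\big)^{-1/2}=\frac12\sqrt{\frac{\Lambda_-c_j}{\gamma_j}} .
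$$

It remains to bound the $\gamma_j$ independently of the residuals. With $e=g/|g|$ and $Q=\mathbb 1-ee^T$,
$$
\sum_j\gamma_j=\operatorname{tr}(QC_lQC_l^{-1})=P-2+(e^TC_le)(e^TC_l^{-1}e).
$$
The map $D\mathcal J_l$ is a bijection onto $\mathbb R^P$, so $g^TC_l^{-1}g=|\mathbf 1|^2/P=1$. Moreover, $|g|^2\ge\Lambda_-r_1^2/P$ and $e^TC_le\le\Lambda_+r_1^2$. The last product is therefore at most $\chi P$, which proves (a).

(b) Let $N_k\in\mathbb R^P$ count the visits to each sample before step $k$. Then
$$
\theta_{l,k}-\theta_{l,0}=\lambda\frac{\sqrt P}{S}\,\mathcal J_l^TDN_k+O(\lambda^2).
$$
Thus $\lambda^{-2}\hat M_l\to M_l=PS^{-2}\mathcal J_l^TDUD\mathcal J_l$, where $U$ is the empirical covariance of $N_0,\dots,N_{n-1}$. The spanning assumption makes $U$ positive definite. By Eq. (4.3), $M_l$ lies between two positive multiples of $H_0^2$. Taking square roots, $M_l^{1/2}$ lies between two positive multiples of $H_l$. Evaluation on an eigenvector gives $\sqrt m\asymp\kappa$. ∎

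The constants do not depend on the margins $y^\mu f(\theta_0,x^\mu)$. By Eq. (4.1), at least half of the modes have $\gamma_j\le8\chi$, whatever the sample number. By Eq. (4.2), the range of the variances grows exponentially with the spread of the margins.

For example, rescaling a bias-free ReLU network by $\theta_0\to s\theta_0$ leaves $\chi$ unchanged and multiplies all margins by $s^L$. If $r_{i+1}>r_j$ at $s=1$, then $m_i/m_j\to\infty$ as $s\to\infty$, and
$$
-\frac{\ln(m_i/m_j)}{\ln(F_i/F_j)}\to4 .
$$
The mechanism is that a well-classified sample contributes $r_\mu$ to the curvature but only $r_\mu^2$ to the noise.

The upper bound in Eq. (4.1) extends to softmax loss with any number of classes, provided each correct class has probability at least $\frac12$ and the logits are locally affine in $\theta_l$. Replace the margin by $f_y-\ln\sum_{c\ne y}e^{f_c}$, also in the definitions of $\mathcal J_l$ and $r_\mu$. The loss is logistic in this quantity, which is concave in $\theta_l$. Hence $H_l\succeq\frac12H_0$ still holds, and this is the only property of $H_l$ used for the upper bound.

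## V. Summary and outlook

We have obtained the following results.

1. Near a regular minimum, a single SGD trajectory measures the Lyapunov covariance in the window $\lambda^{-1}\ll n\ll\lambda^{-3/2}$. At the upper end, an explicit rank-one drift term appears.
2. Equation (1.1) is a special case of the exact relation (2.5), valid for any architecture. Two-sided bounds persist at finite sample number, without detailed balance.
3. The exponent is $2$ in deep linear networks with well-conditioned inputs. In wide ReLU networks on the sphere it is $4/(d+2)$ in the output layer and $0$ elsewhere.
4. The largest exponent is $2$ for relaxed fluctuations and $4$ for logistic loss in the epoch regime. Both values are attained.

These results concern the limit $\lambda\to0$ at a given reference point, without momentum or weight decay. We have not studied which points training selects.

Theorem 8 derives the exponent four, but it is not a quantitative theory of the experiments in [1]. Those measure flatness by the width of the loss valley, use several classes, and involve layers with fewer weights than samples. The noise exponents fitted in [6] are also below the value $\gamma=2$ that corresponds to Eq. (4.3). Determining $\psi$ for underparameterized layers with cross-entropy loss remains open.

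## Appendix A: Proof of Theorem 1

Put $u_k=(\theta_k-\theta^*)/\sqrt\lambda$ and $\Omega=\ln(1/\lambda)$. Let $k_*$ be the first time at which $|u_k|>\Omega$. Constants $c$ may change from line to line.

We write $\tilde O(\lambda^a)$ for a bound $\lambda^a\Omega^{c}$ that holds uniformly in $k$ with probability tending to one. Statements involving $u_k$ refer to $k\le\min(n,k_*)$. Recall that $n=O(\lambda^{-3/2})$.

We use Azuma's inequality in the following form. A sum of martingale differences bounded by numbers $a_j$ is at most $c\,\Omega^{3/4}(\sum_ja_j^2)^{1/2}$, except with probability smaller than any power of $\lambda$. A union bound over $k\le n$ is therefore harmless.

*Expansion.* Write the batch gradient at $\theta_k$ as $\nabla\mathcal L(\theta_k)+\xi_k+\zeta_k$, where $\xi_k$ is the batch gradient at $\theta^*$. The $\xi_k$ are independent, bounded and centered, have covariance $C/S$, and lie in the range of $\Pi$. The $\zeta_k$ are martingale differences with $|\zeta_k|\le c\sqrt\lambda\,|u_k|$. We replace them by zero for $k\ge k_*$. For $k<k_*$, Taylor's theorem gives
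$$
u_{k+1}=(\mathbb 1-\lambda H)u_k-\sqrt\lambda\,(\xi_k+\zeta_k)-\tfrac12\lambda^{3/2}\nabla^3\mathcal L[u_k,u_k]+O(\lambda^2\Omega^3).\tag{A1}
$$

Let $B(u,u')=\frac12\Pi^\perp\nabla^3\mathcal L(\theta^*)[u,u']$. This symmetric bilinear map vanishes on $\ker J\times\ker J$. Indeed, $\nabla\mathcal L=D\phi^T\nabla\bar h(\phi)$. Along $\theta^*+sz$ with $Jz=0$, we have $\Pi^\perp D\phi^T=O(s)$ and $\nabla\bar h(\phi)=O(s^2)$. Hence $\Pi^\perp\nabla\mathcal L=O(s^3)$ and $B(z,z)=0$, and polarization gives the claim.

*The linear process.* Define
$$
v_0=\Pi u_0,\qquad v_{k+1}=(\mathbb 1-\lambda H)v_k-\sqrt\lambda\,\xi_k .
$$
On the range of $\Pi$, the matrix $\mathbb 1-\lambda H$ has norm at most $1-c\lambda$. Therefore $\sup_k\mathbb E|v_k|^2\le c$, and $\max_{k\le n}|v_k|\le c\,\Omega^{3/4}$ with probability tending to one. Summing the recursion gives
$$
V_k:=\sum_{j<k}v_j=H^+\Big[\frac{v_0-v_k}\lambda-\frac1{\sqrt\lambda}\sum_{j<k}\xi_j\Big],
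$$
where $H^+$ is the pseudoinverse. Consequently,
$$
V_k=\tilde O(\lambda^{-5/4}),\qquad\mathbb E|V_n|/n\to0 .\tag{A2}
$$

Next let $Z_k=\sum_{j<k}(v_jv_j^T-M)$. Expanding $v_{j+1}v_{j+1}^T$, summing, and using $HM+MH=C/S$, we find
$$
\lambda(HZ_k+Z_kH)=v_0v_0^T-v_kv_k^T+\lambda^2\sum_{j<k}Hv_jv_j^TH+\mathcal N_k .
$$
Here $\mathcal N_k$ is a martingale with $\mathbb E|\mathcal N_k|^2\le c\lambda k$. The map $Z\mapsto HZ+ZH$ is invertible on matrices supported on the range of $\Pi$. Taking expectations for the first statement below, and using Doob's inequality for the second, we obtain
$$
\frac{\mathbb E|Z_n|}n\le c\Big[\frac1{\lambda n}+\lambda+\frac1{\sqrt{\lambda n}}\Big]\to0,\qquad\lambda^{3/2}\max_{k\le n}|Z_k|\to0\ \text{ in probability}.\tag{A3}
$$

*Normal component.* Project Eq. (A1) with $\Pi$ and subtract the recursion for $v_k$. The error is driven by martingale differences of size $O(\lambda\Omega)$ and by terms of size $O(\lambda^{3/2}\Omega^2)$. Both are damped by $1-c\lambda$ per step. Hence
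$$
\Pi u_k-v_k=\tilde O(\lambda^{1/2}).
$$

*Tangential component.* For $z_k=\Pi^\perp u_k$, Eq. (A1) and Azuma's inequality give
$$
z_k=z_0+d_k+\tilde O(\lambda^{1/4}),\qquad d_k=-\lambda^{3/2}\sum_{j<k}B(u_j,u_j).
$$
Because $B(z_j,z_j)=0$,
$$
B(u_j,u_j)=B(v_j,v_j)+2B(v_j,z_0+d_j)+\tilde O(\lambda^{1/4}).
$$
By Eq. (A3) and the definition of $b$, the first term contributes $\lambda^{3/2}kb+o(1)$ to $d_k$. The sequence $z_0+d_j$ has maximum and total variation $\tilde O(1)$. Summation by parts and Eq. (A2) thus bound the contribution of the second term by $\tilde O(\lambda^{1/4})$. Altogether,
$$
u_k=v_k+z_0+\lambda^{3/2}kb+o(1),\tag{A4}
$$
uniformly in $k$, in probability.

*Conclusion.* The right side of Eq. (A4) is $O(\Omega^{3/4})$, which is less than $\Omega$. So $k_*>n$ with probability tending to one, and Eq. (A4) holds throughout the window.

The empirical covariance of $v_k$ tends to $M$, by Eqs. (A2) and (A3). That of $\lambda^{3/2}kb$ tends to $\tau^2bb^T/12$. Their cross-covariance is $O(\lambda^{3/2}\max_k|V_k|)=o(1)$, by summation by parts. The uniform error $o(1)$ does not affect the limit, by the Cauchy–Schwarz inequality. ∎

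## Appendix B: Proof of Theorem 2

Since $\lambda n\to0$, the iterates stay near $\theta_0$, and $|\theta_k-\theta_0|\le c\lambda k$. Evaluating all gradients in Eq. (2.1) at $\theta_0$ therefore causes a total error $O(\lambda^2n^2)=o(\lambda)$. Thus, uniformly in $k\le n$,
$$
\frac{\theta_{l,0}-\theta_{l,k}}\lambda=kg+s_k+o(1),
$$
where $s_k$ is the sum of the first $k$ centered batch gradients of layer $l$ at $\theta_0$.

The sequence $s_k$ is bounded and vanishes at the end of each epoch. Its pieces in different epochs are independent, identically distributed and centered. After $i$ batches of an epoch, the variance formula for sampling without replacement gives
$$
\operatorname{cov}(s_i)=\frac{i(n_b-i)}{P-1}\,(C_l-gg^T).
$$
The average of the prefactor over $i=0,\dots,n_b-1$ is $\alpha$. By the law of large numbers, the empirical covariance of $s_k$ tends to $\alpha(C_l-gg^T)$. This settles the case $g=0$.

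For $g\ne0$, independence of the epochs shows that the empirical covariance of $s_k$ with $k$ is $O(\sqrt E)$ in probability. In the decomposition $\mathbb Rg\oplus g^\perp$ we therefore have
$$
\lambda^{-2}\hat M_l=\begin{pmatrix}a&w^T\\w&\hat N\end{pmatrix},\qquad a\sim\frac{n^2|g|^2}{12},\qquad|w|=o(n),\qquad\hat N\to\alpha QC_lQ .
$$
Dividing by $a$ shows that the top eigenvector tends to $\pm g/|g|$. By interlacing, all other eigenvalues are bounded.

Let $(p',p'')$ be a unit eigenvector for such an eigenvalue $m$. The first row gives $p'=-w^Tp''/(a-m)=o(1/n)$. The second row then gives $\hat Np''=mp''+o(1)$. The vectors $p''$ thus form an asymptotically orthonormal basis of approximate eigenvectors of $\alpha QC_lQ$ on $g^\perp$, which proves the claim. ∎

## Appendix C: Proof of Theorem 7

*Layer kernels.* Let
$$
k_0(t)=1-\frac{\arccos t}\pi,\qquad k_1(t)=tk_0(t)+\frac{\sqrt{1-t^2}}\pi,\qquad\Sigma_0(t)=t,\qquad\Sigma_l=k_1\circ\Sigma_{l-1}.
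$$
For fixed inputs and $N\to\infty$, it is known [12] that $\nabla_lf(x)\cdot\nabla_lf(x')\to\Theta_l(x\cdot x')$ in probability, where
$$
\Theta_l=\Sigma_{l-1}\prod_{i=l}^{L-1}k_0\circ\Sigma_{i-1}.
$$
Put $\Theta=\sum_l\Theta_l$. Let $\mu_{k,l}$ and $\mu_k$ be the eigenvalues of $\Theta_l$ and $\Theta$ on spherical harmonics of degree $k$, for the uniform probability measure.

*Eigenvalue decay.* We use Theorem 1 of [13]. Let a kernel be smooth on $(-1,1)$. At $t=\pm(1-s)$, let it equal a polynomial in $s$ plus $c_\pm s^\eta+o(s^\eta)$, with $\eta>0$ not an integer. Assume that these expansions can be differentiated and have finitely many exponents between $\eta$ and $\eta+1$. If $|c_+|\neq|c_-|$, its eigenvalues are asymptotic to $(c_++(-1)^kc_-)\,c(d,\eta)\,k^{-d-2\eta+1}$, with $c(d,\eta)\ne0$.

Here $k_1'=k_0$, and
$$
k_0(1-s)=1-\frac{\sqrt{2s}}\pi+\dots,\qquad k_1(1-s)=1-s+\frac{2\sqrt2}{3\pi}s^{3/2}+\dots,
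$$
$$
k_0(-1+s)=\frac{\sqrt{2s}}\pi+\dots,\qquad k_1(-1+s)=\frac{2\sqrt2}{3\pi}s^{3/2}+\dots .
$$
These are convergent series in $\sqrt s$. Also $\Sigma_i(-1)\in[0,1)$ for $i\geq1$, where $k_0$ and $k_1$ are analytic. Each $\Theta_l$ is therefore a convergent series in $\sqrt s$ at both endpoints, and the hypotheses on the expansions hold. With $\omega=\prod_{i=1}^{L-2}k_0(\Sigma_i(-1))<1$, composition gives:

| layer | $\eta$ | $c_+$ | $c_-$ |
|---|---|---|---|
| $l=1$ | $1/2$ | $-(L-1)\sqrt2/\pi$ | $-\omega\sqrt2/\pi$ |
| $1<l<L$ | $1/2$ | $-(L-l)\sqrt2/\pi$ | $0$ |
| $l=L$ | $3/2$ | $(L-1)\,2\sqrt2/(3\pi)$ | $\omega\,2\sqrt2/(3\pi)$ |

In every case $|c_-|<|c_+|$, so $\mu_{k,l}\ne0$ for all large $k$.

Each $\Theta_l$ has nonnegative Taylor coefficients at zero, since $k_0$ and $k_1$ do. The monomial $t^i$ has positive eigenvalues in the degrees $k\le i$ with $k\equiv i \pmod 2$, and zero eigenvalues otherwise. Hence $\Theta_l$ has infinitely many positive coefficients of each parity, and all $\mu_{k,l}$ are positive. For all $k\ge0$ we obtain
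$$
\mu_{k,L}\asymp(k+1)^{-d-2},\qquad\mu_{k,l}\asymp\mu_k\asymp(k+1)^{-d}\quad(l<L).\tag{C1}
$$

*Reduction to kernel matrices.* As $N\to\infty$, $K_l$ tends to the matrix $q^{-1}\Theta_l(x^a\cdot x^{a'})$. This is positive definite, because all $\mu_{k,l}$ are positive. With probability tending to one, no hidden layer is entirely inactive on a training input, and then almost surely no pre-activation vanishes. So $\theta^*$ is a regular minimum with probability tending to one.

We have $M_l=TJ_l^TK^{-1}J_l$. A mode with $m=T\beta$ corresponds to the unit eigenvector $e=\beta^{-1/2}K^{-1/2}J_lp$ of $K^{-1/2}K_lK^{-1/2}$, with eigenvalue $\beta$. Its curvature is
$$
\kappa=\beta\,e^TKe .\tag{C2}
$$
By continuity and compactness of the unit sphere, it suffices to prove the bounds for all unit eigenvectors of the limiting matrices. This costs at most a factor of two in the constants.

*Proof of (b).* Equation (C1) and the harmonic expansions give $K_l\succeq cK$, uniformly in the inputs. So all $q$ eigenvalues $\beta$ lie in $[c,1]$. The modes span the range of $J_l^T$, so $\sum_j\kappa_j=\operatorname{tr}K_l\to\Theta_l(1)=1$.

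*Proof of (a).* Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Theta$. Its norm is $\|h\|_{\mathcal H}^2=\sum_k\|h_k\|_{L^2}^2/\mu_k$, where $h_k$ is the component of degree $k$. Let $\mathcal A$ multiply degree $k$ by
$$
\beta_k=\mu_{k,L}/\mu_k\asymp(k+1)^{-2}.
$$
This operator is compact and positive, and it maps $\Theta(x\cdot\,)$ to $\Theta_L(x\cdot\,)$.

Let $\mathcal P_q$ project onto the span of the functions $\Theta(x^a\cdot\,)$, $a\le q$. The map
$$
e\mapsto h=q^{-1/2}\sum_a(K^{-1/2}e)_a\,\Theta(x^a\cdot\,)
$$
is an isometry onto this span. It carries $K^{-1/2}K_LK^{-1/2}$ to $\mathcal P_q\mathcal A\mathcal P_q$, and it turns Eq. (C2) into
$$
\kappa=\frac\beta q\sum_ah(x^a)^2 .
$$

Almost surely the inputs are dense, so $\mathcal P_q\to\mathbb 1$ strongly. Since $\mathcal A$ is compact, $\mathcal P_q\mathcal A\mathcal P_q\to\mathcal A$ in norm. The $j$th eigenvalue therefore tends to the $j$th eigenvalue $\beta$ of $\mathcal A$. The harmonics of degree $k$ have dimension $\asymp(k+1)^{d-2}$, so $\beta\asymp j^{-2/(d-1)}$.

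The corresponding unit eigenvectors are relatively compact in $\mathcal H$, and every limit point $h$ satisfies $\mathcal Ah=\beta h$. Convergence in $\mathcal H$ implies uniform convergence, and the empirical measure of the inputs converges weakly to $\nu$. Along the subsequence,
$$
\kappa\to\beta\int h^2\,d\nu\asymp\beta\,\|h\|_{L^2}^2=\sum_{k:\,\beta_k=\beta}\mu_{k,L}\,\|h_k\|_{\mathcal H}^2 .
$$
The weights $\|h_k\|_{\mathcal H}^2$ sum to one. By Eq. (C1), every $k$ in the sum has $\mu_{k,L}\asymp\beta^{(d+2)/2}$. Hence $\kappa\asymp(m/T)^{(d+2)/2}$, which is the assertion $m\asymp TF^{-4/(d+2)}$. ∎
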